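# Spectral or NP-Hard: Frobenius $\mathcal G$-Align Distances That Allow Every Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal G$-align distance of Safavi and Bento (2019) compares $n$ graphs on $m$ nodes through mutually consistent alignments, and it satisfies a generalized triangle inequality. It has a closed form when all orthogonal matrices count as alignments, but then it only sees spectra. Its convex relaxations give up exact consistency. We show that, for the Frobenius score, this trade-off cannot be avoided within their construction. Take any closed set of alignments that satisfies their axioms and contains the permutation matrices, and suppose that for all large $m$ it is not the whole orthogonal group. Then, for every integer $k\ge2$, it is NP-hard to approximate the distance among $n\le m^{1/k}$ simple graphs within additive error $m^{1-1/k}$. This remains true when all pairwise distances are supplied with the same total error, so consistency is itself a source of hardness. The theorem covers the continuous group of orthogonal matrices with unit row sums. The exponent $1$ in the error cannot be increased.

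## 1 Introduction

Two graphs on $m$ nodes, with adjacency matrices $A_1$ and $A_2$, can be compared by fixing a set $\mathcal P$ of *alignments* and computing

$$d(A_1,A_2)=\min_{P\in\mathcal P}\|A_1P-PA_2\|,\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Safavi and Bento (2019) extend (1) to $n$ graphs. Their *$\mathcal G$-align distance* $d_{\mathcal G}$ minimizes the sum of all pairwise scores subject to *alignment consistency*, $P_{i,l}P_{l,j}=P_{i,j}$. Under four axioms on the score and on $\mathcal P$, they prove that $d_{\mathcal G}$ is a pseudo $n$-metric.

They ask whether consistency and the metric property are compatible with tractability, and they give two answers. One is a convex relaxation, whose solutions need not be consistent. The other keeps consistency and lets $\mathcal P$ be the orthogonal group. In that case $d_{\mathcal G}$ is a sum of distances between spectra.

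**What the spectrum misses:** The complete bipartite graphs $K_{p,4p}$ and $K_{2p,2p}$, padded to equal size with isolated nodes, have the same spectrum. One linear constraint on the orthogonal matrices, $P\mathbf 1=\mathbf 1$, separates them. Such alignments preserve the sum of squared degrees, which is $20p^3$ for the first graph and $16p^3$ for the second.

One might therefore hope for a set $\mathcal P$ that is more discriminating than the orthogonal group and still tractable. This raises three questions.

1. Which sets $\mathcal P$ satisfy the axioms and allow every relabeling of the nodes?
2. Apart from the orthogonal group, does any of them give a tractable $d_{\mathcal G}$?
3. If not, would it help to have the two-graph problems (1) solved in advance?

In this paper we answer these questions for the Frobenius score, with $n$ part of the input. For large $m$ there are three kinds of sets (Theorem 2). Unless P = NP, the answer to questions 2 and 3 is no (Theorem 1). The main step concerns the group defined by $P\mathbf 1=\mathbf 1$. There we encode Max-Cut in disjoint unions of complete bipartite and tripartite graphs, whose pairwise distances are given, up to a negligible error, by explicit formulas (Theorem 4).

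## 2 Related work

Bento and Ioannidis (2018) study (1) for permutation, doubly stochastic and orthogonal matrices. The orthogonal case rests on the inequality of Hoffman and Wielandt (1953). With permutations, (1) is NP-hard even on restricted graph classes (Grohe et al., 2018). Hardness is also known for other norms (Gervens and Grohe, 2022) and for optimal transport versions (Breitung et al., 2026). Mixon et al. (2026) study Fréchet means for general orthogonal group actions, and show that they are easy to compute when the data are simultaneously aligned.

Orthogonal matrices with unit row sums characterize pairs of graphs that are cospectral and have cospectral complements (Johnson and Newman, 1980). They also underlie the projection bound for quadratic assignment (Hadley et al., 1992).

General quadratic optimization under orthogonality constraints is NP-hard (Nemirovski, 2007; Lai et al., 2025), and so is the unbalanced Procrustes problem (Shu, 2026). The closest result to ours is in the preprint arXiv:2612.06647. It shows that orthogonal trace minimization is NP-hard once a rank-one linear term is added. For weighted graphs and alignments with $P\mathbf 1=\mathbf 1$, problem (1) has this form. These results concern a single unknown matrix. They do not imply Theorem 1, in which the graphs are unweighted and the two-graph values come with the input. We do not use them.

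Li and Whitney (1996) classify the closed orthogonal groups that contain $-I$ and the permutation matrices, using Lie algebras and reflection groups. The case distinction in Theorem 2 follows their approach and is not new. We include a short proof, and we add the estimate for finite groups that our reduction needs. Writing Max-Cut as a concave minimization over a cube is a standard device.

## 3 Notation and preliminaries

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of graphs | $O(m)$ | orthogonal matrices |
| $m$ | number of nodes | $\mathcal S_m$ | permutation matrices |
| $\Omega$ | adjacency matrices of simple graphs on $[m]$ | $\mathcal R_m$ | $\{P\in O(m):P\mathbf 1=\mathbf 1\}$ |
| $\delta_u$ | $u$th standard basis vector | $\mathbf e$ | $\mathbf 1/\sqrt m$ |

*Table 1: Main notation.*

We write $\|\cdot\|$ for the Frobenius and Euclidean norms, and $\langle\cdot,\cdot\rangle$ for their inner products. Throughout, the score is $s(A,B,P)=\|AP-PB\|$. The next two definitions are those of Safavi and Bento (2019).

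**Definition 1.** The map $s$ is a *$P$-score* on $\mathcal P\subseteq\mathbb R^{m\times m}$ if $\mathcal P$ is closed under inverses and products and, for all $A,B,C\in\Omega$ and $P,P'\in\mathcal P$, we have $s(A,B,P)\ge0$, $s(A,A,I)=0$, $s(A,B,P)=s(B,A,P^{-1})$, and

$$s(A,B,P)+s(B,C,P')\ge s(A,C,PP').\tag{2}$$

Closure under products is implicit in their statement of (2).

**Definition 2.** The *$\mathcal G$-align distance* $d_{\mathcal G}(A_{1:n})$ is the minimum of $\frac12\sum_{i,j}s(A_i,A_j,P_{i,j})$ over all $P_{i,j}\in\mathcal P$ with $P_{i,i}=I$ and $P_{i,l}P_{l,j}=P_{i,j}$.

**Definition 3.** A set $\mathcal P$ is *admissible* if it is topologically closed, it contains $\mathcal S_m$, and $s$ is a $P$-score on it.

The condition $\mathcal S_m\subseteq\mathcal P$ ensures that $d_{\mathcal G}$ does not depend on node labels. Closedness only ensures that the minima are attained.

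**Lemma 1.** *For $m\ge3$, every admissible set is a compact subgroup of $O(m)$.*

*Proof.* Apply (2) with $B=C=0$, first to the pair $(I,P)$ and then to $(P,P^{-1})$. This gives $\|AP\|=\|A\|$. Hence $M=PP^\top-I$ satisfies $\operatorname{tr}(A^2M)=0$ for all $A\in\Omega$. A single edge $uv$ gives $M_{uu}+M_{vv}=0$, so the diagonal of $M$ vanishes because $m\ge3$. A path with two edges and endpoints $u,v$ then gives $M_{uv}=0$. ∎

Consistent alignments are exactly those of the form $P_{i,j}=Q_i^\top Q_j$ with $Q_i\in\mathcal P$, as one sees by taking $Q_j=P_{1,j}$. For admissible $\mathcal P$ we therefore have

$$d_{\mathcal G}(A_{1:n})=\min_{Q_1,\dots,Q_n\in\mathcal P}\ \sum_{i<j}\|Q_iA_iQ_i^\top-Q_jA_jQ_j^\top\|.\tag{3}$$

We use (3) for arbitrary symmetric matrices too, and write $d^{\mathcal P}_{\mathcal G}$ when the set matters. The value does not change if one argument is conjugated by an element of $\mathcal P$. It changes by at most $(n-1)\|A_i-A_i'\|$ if $A_i$ is replaced by $A_i'$.

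## 4 A dichotomy for $\mathcal G$-align distances

Let $\Lambda_A$ be the ordered vector of eigenvalues of $A$. For $\mathcal P=O(m)$, Safavi and Bento (2019, Appendix A) prove that

$$d_{\mathcal G}(A_{1:n})=\sum_{i<j}d(A_i,A_j)=\sum_{i<j}\|\Lambda_{A_i}-\Lambda_{A_j}\|.\tag{4}$$

Our main result covers the remaining admissible sets.

**Theorem 1.** *Let $\mathcal P_m\subseteq\mathbb R^{m\times m}$ be admissible sets with $\mathcal P_m\ne O(m)$ for all sufficiently large $m$. Fix an integer $k\ge2$. The following problem is NP-hard under polynomial-time Turing reductions.*

- *Input: simple graphs $A_1,\dots,A_n$ on $[m]$, with $n\le m^{1/k}$, and rationals $\hat d_{ij}$ that are promised to satisfy $\sum_{i<j}|\hat d_{ij}-d(A_i,A_j)|\le m^{1-1/k}$.*
- *Output: a number within $m^{1-1/k}$ of $d_{\mathcal G}(A_{1:n})$.*

By (4), the same problem for $O(m)$ is solved by returning $\sum_{i<j}\hat d_{ij}$. Theorem 1 makes no assumption on how $\mathcal P_m$ varies with $m$. We prove it in Section 7.

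**Remark 1.** Identity alignments give $d_{\mathcal G}\le n^2m\le m^{1+2/k}$. Returning $0$ thus has error at most $m^{1+2/k}$, so the limiting exponent $1$ is optimal. The same bound, with $k\ge3/\varepsilon$, shows that approximation within a factor $1+m^{-\varepsilon}$ is NP-hard for these sets, for every $\varepsilon>0$.

The proof starts from a description of the admissible sets, proved in Appendix A.

**Theorem 2.** *Let $m\ge145$ and let $\mathcal P$ be admissible. One of the following holds.*

*(a) $\mathcal P=O(m)$.*

*(b) $\mathcal R_m\subseteq\mathcal P\subseteq\mathcal R_m\cup(-\mathcal R_m)$, and hence $d^{\mathcal P}_{\mathcal G}=d^{\mathcal R_m}_{\mathcal G}$.*

*(c) $\mathcal P$ is finite, and all $A_1,\dots,A_n\in\Omega$ with at most $h$ non-isolated nodes each satisfy*

$$\big|d^{\mathcal P}_{\mathcal G}(A_{1:n})-d^{\mathcal S_m}_{\mathcal G}(A_{1:n})\big|\le n^2\Big(8h+16h^2\sqrt{h/m}\Big)^{1/2}.\tag{5}$$

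Case (c) includes, for example, the signed permutations and the symmetry group of a suitably placed regular simplex.

## 5 Encoding Max-Cut

Let $H=([N],E)$ be a simple graph with $N\ge3$ and $E\neq\emptyset$. Let $\mu$ be the size of its maximum cut, which is NP-hard to compute (Garey et al., 1976). Both of our constructions use integers

$$L\ge N^2,\qquad t\ge L^8,\qquad m=tL^{16}.\tag{6}$$

We write $O^*(x)$ for a scalar, vector or matrix of norm at most $CN^Cx$, where $C$ is an absolute constant. We call a number *explicit* if it can be computed from $(H,L,t)$ to any desired precision in time polynomial in $m$ and the number of bits. The graphs below are built in time polynomial in $m$.

### 5.1 Finite sets: three graphs suffice

**Theorem 3.** *From $(H,L,t)$ satisfying (6), one can build three simple graphs on $[m]$ and explicit numbers $\beta,\ell_{ij}$ such that, for every finite admissible $\mathcal P$,*

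$$\frac{d(A_i,A_j)}t=\ell_{ij}+O^*(L^{-4}),\qquad \frac{d_{\mathcal G}(A_{1:3})}t=\beta-\frac{\mu+\vartheta}{N^2}+O^*(L^{-4}),$$

*for some $\vartheta\in[0,1/8]$.*

The proof is in Appendix B.

### 5.2 Unit row sums: one graph against many

**Theorem 4.** *From $(H,L,t)$ satisfying (6), one can build $n=2|E|+1$ simple graphs on $[m]$ and explicit numbers $\beta,\ell_{ij}$ and $\gamma>0$ such that $1/\gamma=O^*(L^3)$ and, for $\mathcal P=\mathcal R_m$,*

$$\frac{d(A_i,A_j)}t=\ell_{ij}+O^*(L^{-4}),\qquad \frac{d_{\mathcal G}(A_0,\dots,A_{n-1})}t=\beta-\gamma\mu+O^*(L^{-4}).$$

*Every component of every graph is complete bipartite, complete tripartite, or a single node.*

The proof is in Appendix C.

## 6 Why consistency is hard: an illustrative example

We describe informally what one edge $uv$ of $H$ contributes in Theorem 4. The proofs do not depend on this section.

There is one *free* graph, and the other graphs are *anchors*. For each node $r$ of $H$, every graph has a cluster of three close eigenvalues. A good alignment must almost match the corresponding three-dimensional spaces.

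In an anchor, one direction of this space is correlated with $\mathbf 1$. Since alignments fix $\mathbf 1$, all anchors almost agree on where that direction goes. In the free graph the whole space is orthogonal to $\mathbf 1$, so it can rotate. Its position relative to the anchors is recorded by a number $y_r\in[0,1]$.

The edge $uv$ contributes two anchors. Their distances to the free graph, divided by $t$, are about

$$\sqrt{\Gamma+2(y_u-y_v)}\qquad\text{and}\qquad\sqrt{\Gamma-2(y_u-y_v)},$$

for a known $\Gamma$. Minimized separately, each equals $\sqrt{\Gamma-2}$ and says nothing about $\mu$. Consistency forces all anchors to use the same vector $y$. By concavity, the sum of the two terms is smallest when $\{y_u,y_v\}=\{0,1\}$, that is, when $y$ cuts the edge.

## 7 From the reductions to the dichotomy

*Proof of Theorem 1.* Let $b$ be a large absolute integer constant. Put

$$L=N^{2b},\qquad m=N^{39kb},\qquad t=m/L^{16}.$$

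Then (6) holds, $m$ is polynomial in $N$, and $m^{1-1/k}=tL^{-7/2}$. Both constructions use $n\le N^2\le m^{1/k}$ graphs. After adding isolated nodes to $H$, we may assume that $\mathcal P_m\ne O(m)$. So $\mathcal P_m$ is in case (b) or (c) of Theorem 2.

Each of Theorems 3 and 4 gives a procedure for computing $\mu$. It builds the graphs, supplies close rational approximations of $t\ell_{ij}$ as $\hat d_{ij}$, and queries the problem of Theorem 1. It then solves for $\mu$, ignoring $\vartheta$ and the error terms, and rounds to the nearest integer. For an edgeless graph it returns $0$.

Consider the procedure that matches the case of $\mathcal P_m$. The total error of its $\hat d_{ij}$ is $O^*(tL^{-4})$, so the promise holds for large $b$. Its error in $\mu$ before rounding is at most $1/8+O^*(L^{-1/2})<1/2$. It is therefore correct on all graphs with node set $[N]$.

We need not know which procedure this is. With each of them in turn, start from $H$, scan the edges once, and delete an edge whenever doing so leaves the reported maximum cut unchanged.

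For the correct procedure, the final graph $H'$ has maximum cut $\mu$. Deleting any edge of $H'$ lowers this value, since deleting that edge from a supergraph of $H'$ already gave a value below $\mu$. So every edge of $H'$ lies in every maximum cut, and $H'$ is bipartite with $\mu$ edges. No bipartite subgraph of $H$ has more. Hence $\mu$ is the largest number of edges among those of the two final graphs that are bipartite. ∎

## 8 Future work

The proof of Theorem 4 needs a growing number of graphs. It does not settle the complexity for $\mathcal R_m$ on a fixed number of simple graphs. Nor does it rule out approximation within a factor $1+\varepsilon$ for fixed $\varepsilon$.

Formula (4) has an analogue for the operator norm, and the Fermat distance of Safavi and Bento also becomes spectral over $O(m)$. It is natural to ask whether the same dichotomy holds in these two settings.

## References

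- *A rank-one linear term makes orthogonal trace minimization NP-hard.* Preprint, arXiv:2612.06647, 2026.
- J. Bento and S. Ioannidis. A family of tractable graph distances. *SDM*, 2018.
- J. Breitung, T. Gervens, and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.
- W. Fulton and J. Harris. *Representation Theory: A First Course.* Springer, 1991.
- M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
- T. Gervens and M. Grohe. Graph similarity based on matrix norms. *MFCS*, 2022.
- M. Grohe, G. Rattan, and G. J. Woeginger. Graph similarity and approximate isomorphism. *MFCS*, 2018.
- S. W. Hadley, F. Rendl, and H. Wolkowicz. A new lower bound via projection for the quadratic assignment problem. *Math. Oper. Res.* 17, 1992.
- A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.* 20, 1953.
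- J. E. Humphreys. *Reflection Groups and Coxeter Groups.* Cambridge University Press, 1990.
- C. R. Johnson and M. Newman. A note on cospectral graphs. *J. Combin. Theory Ser. B* 28, 1980.
- Z. Lai, L.-H. Lim, and T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839, 2025.
- C.-K. Li and W. Whitney. Symmetric overgroups of $S_n$ in $O_n$. *Canad. Math. Bull.* 39, 1996.
- D. G. Mixon, T. Needham, and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.
- A. Nemirovski. Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. *Math. Program.* 109, 2007.
- S. Safavi and J. Bento. Tractable $n$-metrics for multiple graphs. *ICML*, 2019. arXiv:1807.03368.
- K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.

---

# Supplementary material

Throughout, $\Pi=I-\mathbf e\mathbf e^\top$.

## A Proof of Theorem 2

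**Lemma 2.** *If $\mathcal P$ is infinite, then (a) or (b) holds.*

*Proof.* By Lemma 1, $\mathcal P$ is a compact Lie group. Its Lie algebra $\mathfrak g$ is nonzero and is invariant under conjugation by $\mathcal S_m$. The skew-symmetric matrices are the direct sum of

$$\mathfrak k=\{K=-K^\top:K\mathbf e=0\}\qquad\text{and}\qquad\mathfrak p=\{x\mathbf e^\top-\mathbf ex^\top:x\perp\mathbf e\}.$$

As representations of $\mathcal S_m$, the space $\mathfrak p$ is the standard representation and $\mathfrak k$ is its exterior square. Both are irreducible (Fulton and Harris, 1991, Proposition 3.12), and their dimensions differ. So $\mathfrak g$ is $\mathfrak k$, $\mathfrak p$ or $\mathfrak k\oplus\mathfrak p$. It is not $\mathfrak p$, because the bracket of the elements given by $x$ and $y$ is $yx^\top-xy^\top\in\mathfrak k$.

A transposition has determinant $-1$ and fixes $\mathbf e$. Thus $\mathfrak g=\mathfrak k\oplus\mathfrak p$ gives $\mathcal P=O(m)$, and $\mathfrak g=\mathfrak k$ gives $\mathcal P\supseteq\mathcal R_m$. In the second case every $P\in\mathcal P$ normalizes $\mathfrak k$, so it preserves the common kernel $\mathbb R\mathbf e$ of $\mathfrak k$. Hence $P\mathbf e=\pm\mathbf e$. ∎

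**Lemma 3.** *Let $\mathcal P$ be finite and $P\in\mathcal P$. There is a matrix $Z$ with entries in $\{0,\pm1\}$, and with at most one nonzero entry in each row and column, such that $\Pi P\Pi=\Pi Z\Pi$.*

*Proof.* Let $\Phi$ be the orbit of $\delta_1-\delta_2$ under $\mathcal P$. The reflection along any vector of $\Phi$ is conjugate in $\mathcal P$ to a transposition, so it preserves $\Phi$. Thus $\Phi$ is the root system of a finite reflection group, with all roots of squared length $2$.

All the roots $\delta_u-\delta_v$ lie in one irreducible component, which has rank at least $m-1$. The components are mutually orthogonal and $\mathcal P$ permutes them transitively. Since $2(m-1)>m$, there is only one.

An irreducible finite reflection group of rank at least $9$ has type $A$, $B$ or $D$ (Humphreys, 1990, Chapter 2). In type $B$, some roots make a $60^\circ$ angle with no other root. Transitivity excludes this, because $\delta_1-\delta_2$ makes that angle with $\delta_1-\delta_3$. In types $A$ and $D$, roots of squared length $2$ have integer inner products. Hence, for all $u,u',v,v'$,

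$$P_{uv}-P_{uv'}-P_{u'v}+P_{u'v'}=\langle\delta_u-\delta_{u'},P(\delta_v-\delta_{v'})\rangle\in\mathbb Z.\tag{7}$$

The rows and columns of $P$ are unit vectors, so the average of $|P_{uv'}|+|P_{u'v}|+|P_{u'v'}|$ over $u',v'\in[m]$ is at most $3/\sqrt m<1/4$. By (7), $P_{uv}$ is at distance less than $1/4$ from an integer $Z_{uv}\in\{0,\pm1\}$. A unit vector has at most one entry of modulus above $3/4$, so $Z$ has the stated form.

The alternating sum in (7), formed with $P-Z$ in place of $P$, is an integer of modulus less than $1$. So it is zero. The vectors $\delta_u-\delta_{u'}$ span $\mathbf e^\perp$, and therefore $\Pi(P-Z)\Pi=0$. ∎

*Proof of Theorem 2.* It remains to prove (5). Take $P$ and $Z$ as in Lemma 3. Then $P-Z$ has rank at most $2$, so $Z$ has rank at least $m-2$. Adding at most two nonzero entries turns $Z$ into a signed permutation matrix $Y$.

Let $A\in\Omega$ have at most $h$ non-isolated nodes, and put $B=YAY^\top$. Each $X\in\{A,B\}$ satisfies $\|X\|\le h$ and

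$$\|X-\Pi X\Pi\|\le2\|X\mathbf e\|\le2h\sqrt{h/m}.$$

Each $T\in\{P,Z\}$ has operator norm at most $1$, so

$$\big|\langle TAT^\top,B\rangle-\langle T\Pi A\Pi T^\top,\Pi B\Pi\rangle\big|\le4h^2\sqrt{h/m}.$$

By Lemma 3, the second inner product is the same for $T=P$ and $T=Z$. The matrix $ZAZ^\top$ is $B$ with at most two rows and two columns set to zero, so $\langle ZAZ^\top,B\rangle\ge\|A\|^2-4h$. It follows that

$$\|PAP^\top-YAY^\top\|^2=2\|A\|^2-2\langle PAP^\top,B\rangle\le8h+16h^2\sqrt{h/m}.$$

Now replace each optimal $Q_i$ in (3) by its signed permutation matrix. This increases the objective by at most the right side of (5). Removing the signs does not increase it, since $\big||x|-|y|\big|\le|x-y|$ for every pair of entries. Together with $d^{\mathcal P}_{\mathcal G}\le d^{\mathcal S_m}_{\mathcal G}$, this proves (5). ∎

## B Proof of Theorem 3

Put $p=N^2t$ and $\kappa=\binom{Nt}2$. We pad the following graphs to $m$ nodes with isolated nodes.

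- $G_1$ is the $t$-fold blow-up of $H$. Each node becomes $t$ independent copies and each edge becomes a $K_{t,t}$.
- $G_2$ is a complete bipartite graph with sides $X,Y$ of sizes $p,2p$, together with a clique on $Nt$ nodes of $X$.
- $G_3$ is a complete bipartite graph with sides $X',Y'$ of sizes $p,2p$, together with a clique on $Nt$ nodes of $Y'$.

With $h=3p$ and $n\le3$, the right side of (5) is $O^*(tL^{-4})$ by (6). So it suffices to treat $\mathcal P=\mathcal S_m$.

The graph $G_1$ has $t^2|E|\le\kappa$ edges. Its maximum cut is $t^2\mu$, because the size of a cut is affine in the number of copies of any one node on a given side.

Place the three graphs on $[m]$ arbitrarily, and let $A_i$ be the resulting adjacency matrices. If $G_i$ and $G_j$ have $w_{ij}$ common edges, then

$$\|A_i-A_j\|^2=2|E(G_i)|+2|E(G_j)|-4w_{ij}.$$

Let $f\le\kappa$ be the number of edges of the clique of $G_2$ that belong to $G_3$.

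**Lemma 4.** *For every placement, $\|A_2-A_3\|\ge2\sqrt\kappa+f/(Nt)$.*

*Proof.* Let $z=|X\cap Y'|$. The number of edges shared by the two complete bipartite graphs is

$$|X\cap X'||Y\cap Y'|+z|Y\cap X'|\le(p-z)2p+zp=2p^2-zp.$$

Every edge of $G_2$ meets $X$, and every edge of $G_3$ meets $Y'$. So a common edge that lies in either clique has an endpoint in $X\cap Y'$. Each clique therefore contains at most $zNt$ common edges, and in particular $f\le zNt$. Since $p\ge3Nt$,

$$w_{23}\le2p^2-zp+2zNt\le2p^2-f.$$

Thus $\|A_2-A_3\|\ge2\sqrt{\kappa+f}\ge2\sqrt\kappa+f/\sqrt{\kappa+f}$. Finally, $\kappa+f\le(Nt)^2$. ∎

**Pairwise distances.** Identifying $X$ with $X'$ and $Y$ with $Y'$ gives $\|A_2-A_3\|=2\sqrt\kappa$, which is optimal by Lemma 4. The graph $G_1$ fits inside either clique. So the pairwise distances are

$$t\ell_{23}=2\sqrt\kappa,\qquad t\ell_{12}=t\ell_{13}=\sqrt{4p^2+2\kappa-2t^2|E|}.$$

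**Joint distance.** For $j=2,3$ we have $\|A_1-A_j\|^2=4p^2+x_j$, where

$$x_j=2\kappa+2t^2|E|-4w_{1j}\in[0,2N^2t^2].$$

For $x\ge0$ we have $0\le2p+\frac x{4p}-\sqrt{4p^2+x}\le\frac{x^2}{64p^3}$. Hence, for some $\vartheta\in[0,1/8]$,

$$\|A_1-A_2\|+\|A_1-A_3\|=4p+\frac{\kappa+t^2|E|-w_{12}-w_{13}}p-\frac{\vartheta t}{N^2}.\tag{8}$$

An edge common to all three graphs is either an edge of $G_1$ between $X$ and $Y$, or is counted by $f$. There are at most $t^2\mu+f$ such edges, so

$$w_{12}+w_{13}\le t^2|E|+t^2\mu+f.\tag{9}$$

Define $\beta$ by $t\beta=4p+2\sqrt\kappa+\kappa/p$. Since $p\ge Nt$, Lemma 4, (8) and (9) give $d_{\mathcal G}/t\ge\beta-(\mu+1/8)/N^2$.

For the upper bound, identify $X$ with $X'$ and $Y$ with $Y'$. Put one side of a maximum cut of $G_1$ in the clique of $G_2$, and the other side in the clique of $G_3$. Then $w_{12}+w_{13}=t^2(|E|+\mu)$, and (8) gives $d_{\mathcal G}/t\le\beta-\mu/N^2$. ∎

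## C Proof of Theorem 4

### C.1 The graphs

For $r\in[N]$ put

$$\lambda_r=2(2r-1)L^6,\qquad p_r=\frac{t\lambda_r}2,\qquad\nu_r=\frac{\lambda_r^{3/2}}{2L^8}=\sqrt2\,(2r-1)^{3/2}L.$$

The index $0$ denotes the free graph, and we set $c_0=(1,\dots,1)\in\mathbb R^N$. The anchors $j=1,\dots,2|E|$ correspond to the ordered pairs $(u,v)$ with $uv\in E$, and we set $c_j=\delta_u-\delta_v\in\mathbb R^N$.

For each $r\in[N]$, the graph $G_i$ has the following two components:

- $K_{p_r,4p_r}$ if $i$ is an anchor, and $K_{2p_r,2p_r}$ if $i=0$;
- $K_{q,q,q}$, with $q=t(\lambda_r+c_{ir})$.

These components use at most $12N^2L^6t<m$ nodes. The remaining nodes are isolated.

We compare $A_i/t$ with a model matrix. Fix an orthonormal basis of $\mathbb R^m$ whose last vector is $\mathbf e$. In this basis $\mathcal R_m=\{Q\oplus1:Q\in O(m-1)\}$. Let

$$M_i=\begin{pmatrix}D+F_i&a_i\\a_i^\top&0\end{pmatrix},$$

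where $D$ and $F_i$ are diagonal. The first $m-1$ coordinates are grouped into blocks. For each $r$ there are three blocks, given in Table 2. On one further block, of dimension $m-1-5N$, all of $D$, $F_i$ and $a_i$ vanish.

| Dimension | $D$ | $F_i$ | $a_i$ for an anchor | $a_0$ |
|---|---|---|---|---|
| 3 | $-\lambda_rI$ | $-c_{ir}(I-\delta_1\delta_1^\top)$ | $\nu_r\delta_1$ | $0$ |
| 1 | $\lambda_r$ | $0$ | $3\nu_r$ | $\sqrt8\,\nu_r$ |
| 1 | $2\lambda_r$ | $2c_{ir}$ | $4\sqrt3\,\nu_r$ | $4\sqrt3\,\nu_r$ |

*Table 2: The blocks associated with node $r$ of $H$.*

The values of $D$ on different blocks are distinct multiples of $L^6$. Indeed, $\lambda_r/L^6$ is twice an odd number, while $2\lambda_r/L^6$ is divisible by $4$. We also have $D=O^*(L^6)$, $F_i=O^*(1)$ and $a_i=O^*(L)$.

**Lemma 5.** *For each $i$ there is $R_i\in\mathcal R_m$ with $R_i(A_i/t)R_i^\top=M_i+O^*(L^{-4})$.*

*Proof.* Write $A_i/t=X\Theta X^\top$, where the diagonal matrix $\Theta$ holds the $5N$ nonzero eigenvalues. The columns of $X$ are orthonormal eigenvectors, each supported on one component. Put $\eta=X^\top\mathbf e$, and choose the signs of the eigenvectors so that $\Theta\eta\ge0$.

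The graph $K_{a,a'}$ has nonzero eigenvalues $\pm\sqrt{aa'}$. The entries of the corresponding unit eigenvectors sum to $|\sqrt a\pm\sqrt{a'}|/\sqrt2$, up to sign. The graph $K_{q,q,q}$ has eigenvalue $2q$, with a constant eigenvector, and eigenvalue $-q$ twice, with eigenvectors that sum to zero. Using $\lambda_r\sqrt{p_r/(2m)}=\nu_r$, we obtain the following.

- $K_{p_r,4p_r}$ contributes $-\lambda_r,\lambda_r$ to $\Theta$, and $\nu_r,3\nu_r$ to $\Theta\eta$.
- $K_{2p_r,2p_r}$ contributes $-\lambda_r,\lambda_r$ to $\Theta$, and $0,\sqrt8\,\nu_r$ to $\Theta\eta$.
- $K_{q,q,q}$ contributes $-(\lambda_r+c_{ir})$ twice and $2(\lambda_r+c_{ir})$ to $\Theta$. The matching entries of $\Theta\eta$ are $0$, $0$ and $2\sqrt3(\lambda_r+c_{ir})^{3/2}L^{-8}=4\sqrt3\,\nu_r+O^*(L^{-5})$.

These are the entries of $D+F_i$ and, up to $O^*(L^{-5})$, those of $a_i$.

The eigenvectors are supported on the non-isolated nodes, so $\|\eta\|^2\le12N^2L^{-10}<1$. We have $(\Pi X)^\top\Pi X=I-\eta\eta^\top$. Therefore

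$$X'=\Pi X(I-\eta\eta^\top)^{-1/2}$$

has orthonormal columns in $\mathbf e^\perp$, and $\|X'-\Pi X\|\le\|\eta\|^2$. Substitute $X=\Pi X+\mathbf e\eta^\top$ into $X\Theta X^\top$ and use $\|\Theta\|\,\|\eta\|^2=O^*(L^{-4})$. This gives

$$A_i/t=X'\Theta X'^\top+(X'\Theta\eta)\mathbf e^\top+\mathbf e(X'\Theta\eta)^\top+O^*(L^{-4}).$$

Take $R_i\in\mathcal R_m$ that sends the columns of $X'$ to the corresponding basis vectors. ∎

By Lemma 5 and the observations after (3), $d_{\mathcal G}/t$ is within $O^*(L^{-4})$ of the minimum of $\Psi(Q)=\sum_{i<j}\rho_{ij}(Q)$ over $Q_i\in O(m-1)$, where

$$\rho_{ij}(Q)^2=\|Q_i(D+F_i)Q_i^\top-Q_j(D+F_j)Q_j^\top\|^2+2\|Q_ia_i-Q_ja_j\|^2.\tag{10}$$

Likewise, $d(A_i,A_j)/t$ is within $O^*(L^{-4})$ of the minimum of $\rho_{ij}$.

### C.2 Alignments respect the blocks

**Lemma 6.** *Restricting all $Q_i$ to be block diagonal increases the minimum of $\Psi$, and that of each $\rho_{ij}$, by at most $O^*(L^{-4})$.*

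*Proof.* We treat $\Psi$. The argument for a single pair is the same.

Take a minimizer. Multiplying all $Q_i$ on the left by a common orthogonal matrix, we may assume that one of them is $I$. The choice $Q_i=I$ for all $i$ has value $O^*(L)$, so every $\rho_{ij}$ is $O^*(L)$ at the minimizer. Hence

$$\|Q_iD-DQ_i\|=\|Q_iDQ_i^\top-D\|=O^*(L).$$

Let $W_i$ be the part of $Q_i$ outside the diagonal blocks. The values of $D$ on different blocks differ by at least $L^6$, so $W_i=O^*(L^{-5})$.

Let $U_i$ be an orthogonal polar factor of $Q_i-W_i$, chosen block by block. It is a nearest orthogonal matrix to $Q_i-W_i$, and so $\|Q_i-U_i\|\le2\|W_i\|$. Thus

$$Q_iF_iQ_i^\top=U_iF_iU_i^\top+O^*(L^{-5}),\qquad Q_ia_i=U_ia_i+O^*(L^{-4}).$$

Write $D_\alpha$ for the value of $D$ on block $\alpha$. Since $Q_iQ_i^\top=I$, the diagonal block $\alpha$ of $Q_iDQ_i^\top$ is

$$D_\alpha I+\sum_{\alpha'\ne\alpha}(D_{\alpha'}-D_\alpha)(W_i)_{\alpha\alpha'}\big((W_i)_{\alpha\alpha'}\big)^\top.$$

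So the block diagonal part of $Q_iDQ_i^\top$ is $D+O^*(L^6\|W_i\|^2)=D+O^*(L^{-4})$, whereas $U_iDU_i^\top=D$.

Discarding the entries outside the diagonal blocks can only decrease the first norm in (10). Therefore $\rho_{ij}(Q)\ge\rho_{ij}(U)-O^*(L^{-4})$ for every pair. ∎

### C.3 The block diagonal problem

Let all $Q_i$ be block diagonal, so that $D$ cancels in (10). The last block plays no role. The signs on the one-dimensional blocks only affect the second term of (10). The entries of the $a_i$ there are positive, so taking all signs positive minimizes every $\rho_{ij}$ at once.

What remains is a unit vector $x_{ir}\in\mathbb R^3$ for each $i$ and $r$, namely the image of $\delta_1$ under the $r$th three-dimensional block of $Q_i$. These vectors can be chosen freely. For unit vectors $x,x'\in\mathbb R^3$ and scalars $c,c'$,

$$\|c(I-xx^\top)-c'(I-x'x'^\top)\|^2=2(c-c')^2+2cc'\big(1-\langle x,x'\rangle^2\big).$$

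The block in the third row of Table 2 adds $4(c-c')^2$.

**Two anchors.** For anchors $i,j$ put $\ell_{ij}=\sqrt6\,\|c_i-c_j\|\le\sqrt{48}<7$. Then

$$\rho_{ij}^2=\ell_{ij}^2+\sum_r\Big[2c_{ir}c_{jr}\big(1-\langle x_{ir},x_{jr}\rangle^2\big)+2\nu_r^2\|x_{ir}-x_{jr}\|^2\Big].$$

We have $1-\langle x,x'\rangle^2\le\|x-x'\|^2$ and $2\nu_r^2-2\ge L^2$. Hence

$$\rho_{ij}^2\ge\ell_{ij}^2+L^2\sum_r\|x_{ir}-x_{jr}\|^2,\tag{11}$$

and $\rho_{ij}=\ell_{ij}$ when $x_{ir}=x_{jr}$ for all $r$.

**The free graph and an anchor.** Put $y_{jr}=1-\langle x_{0r},x_{jr}\rangle^2\in[0,1]$. The anchor $j$ of the pair $(u,v)$ has $\|c_0-c_j\|^2=N+2$, and so

$$\rho_{0j}^2=\Gamma+2(y_{ju}-y_{jv}),\qquad\Gamma=6(N+2)+2\big(1+(3-\sqrt8)^2\big)\sum_r\nu_r^2.\tag{12}$$

Note that $L^2+2\le\Gamma=O^*(L^2)$. The minimum of $\rho_{0j}$ is $\ell_{0j}=\sqrt{\Gamma-2}$. Together with (11) and Lemma 6, this proves the claim of Theorem 4 about pairwise distances.

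For the joint distance, define

$$g(z)=\sqrt{\Gamma+2z}+\sqrt{\Gamma-2z},\qquad\gamma=g(0)-g(1),\qquad\beta=\sum_{1\le i<j}\ell_{ij}+|E|\,g(0).$$

The inequality $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$, at $x=2/\Gamma$, gives $\gamma\ge\Gamma^{-3/2}$. Thus $1/\gamma=O^*(L^3)$.

The function $g$ is concave and even on $[-1,1]$, and a concave function on a cube attains its minimum at a vertex. Therefore

$$\min_{y\in[0,1]^N}\ \sum_{uv\in E}g(y_u-y_v)=|E|\,g(0)-\gamma\mu.\tag{13}$$

**Lemma 7.** *The minimum of $\Psi$ over block diagonal matrices lies between $\beta-\gamma\mu-112N^4L^{-4}$ and $\beta-\gamma\mu$.*

*Proof.* For the upper bound, take $x_{jr}=\delta_1$ for all anchors $j$. Take $x_{0r}=\delta_1$ on one side of a maximum cut of $H$, and $x_{0r}=\delta_2$ on the other. Each pair of anchors contributes $\ell_{ij}$. By (12), the two anchors of an edge contribute $g(1)$ to $\sum_j\rho_{0j}$ if the edge is cut, and $g(0)$ otherwise.

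For the lower bound, take any vectors $x_{ir}$. Put $y_r=y_{1r}$, and let $\xi$ be the maximum of $\|x_{jr}-x_{1r}\|$ over all anchors $j$ and all $r$. Then $|y_{jr}-y_r|\le2\xi$.

Replacing $y_{jr}$ by $y_r$ in (12) changes $\rho_{0j}^2$ by at most $8\xi$. Both values are at least $L^2$, so $\rho_{0j}$ changes by at most $4\xi/L$. There are at most $N^2$ anchors, and so (13) gives

$$\sum_j\rho_{0j}\ge|E|\,g(0)-\gamma\mu-\frac{4N^2\xi}L.\tag{14}$$

Let $j\ne1$ be an anchor that attains $\xi$, and put $\tau=4N^2/L^2<1$. By (11) and the Cauchy–Schwarz inequality,

$$\rho_{1j}\ge\sqrt{\ell_{1j}^2+L^2\xi^2}\ge\ell_{1j}\sqrt{1-\tau^2}+\tau L\xi\ge\ell_{1j}-7\tau^2+\frac{4N^2\xi}L.\tag{15}$$

Every other pair of anchors $i,i'$ has $\rho_{ii'}\ge\ell_{ii'}$. When we add these bounds to (14) and (15), the terms in $\xi$ cancel. We obtain $\Psi\ge\beta-\gamma\mu-7\tau^2$, and $7\tau^2=112N^4L^{-4}$. ∎

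Lemmas 5, 6 and 7 give $d_{\mathcal G}/t=\beta-\gamma\mu+O^*(L^{-4})$, which completes the proof of Theorem 4. ∎
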